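# A short proof of the regret bound for learning parametric policies and transition models of Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhu and Paschalidis showed that a sparse Boltzmann policy and transition model can be learned by $\ell_1$-constrained maximum likelihood, with an error of $O(\sqrt{\varepsilon})$ in average reward, from a number of samples logarithmic in the number of features. We give a short proof of their theorem, including the log-loss guarantee on which it rests. The only inequalities quoted are those of Jensen and Hoeffding. The estimator and the hypotheses are unchanged. The constant in the regret bound is smaller, and the sample size is explicit and does not depend on the number of actions or successor states.

*Keywords:* Markov decision processes; Policy learning; Maximum likelihood estimation; Sample complexity; Maurey's empirical method

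## 1. Introduction

Records of an agent acting in a Markov Decision Process (MDP) carry information about both the agent's decisions and the system's response. If a model is fitted to each, the two can be simulated together to predict the long-run average reward. The accuracy of that prediction is not obvious, because a small error in one step also changes which states are visited later.

The main theorem of Xu, Zhu and Paschalidis [15, Theorem 5.3] bounds this error for sparse Boltzmann models. Its proof has a statistical part, which shows that the fitted models have small excess log loss, and a dynamic part, which converts log loss into average reward. We prove both parts from Jensen's and Hoeffding's inequalities.

### 1.1. Related Work

The statistical part of [15] is imported from Hanawal et al. [5], who extend the analysis of Ng [11] to more than two actions. That argument combines a uniform deviation inequality in terms of random covering numbers, a covering theorem for linear classes, a product of covers over the actions, and a separate hold-out bound. Multiclass losses can also be handled by vector contraction for Rademacher averages [9] or by $\ell_\infty$ covering numbers [8]. These methods can give better rates, but they need symmetrization together with a contraction or chaining theorem.

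We use instead Maurey's idea of replacing a point of a convex hull by an average of randomly drawn vertices [13]. The closest arguments are those of Lecué [7] and Barron et al. [1]. For the squared loss, and following Nemirovski and Tsybakov, [7] uses this idea to pass from a finite set to a convex hull in both the empirical and the true risk. The paper [1] applies it to $\ell_1$-penalized log-density estimation, and our treatment of the normalizing constant in Lemma 4.2 follows that work.

The dynamic part of [15] splits the regret into a policy error and a perturbation of the stationary distribution. It then applies Pinsker's inequality and perturbation bounds for Markov chains (see [3,14]). Comparing average rewards through the Poisson equation is a known alternative; see [12] and the related bounds in [16]. Our last step is the standard change-of-measure argument behind transportation inequalities [2], which is applied to Markov chains in [4].

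### 1.2. Contributions

The individual devices are thus known. Our contribution is a proof of the whole theorem that uses only these elementary ones, and it rests on two observations.

First, Maurey sampling changes the log loss by a small amount *at every data point simultaneously*. A union bound over one fixed finite set therefore controls both training and validation, for the policy and for the transition model. No symmetrization, contraction, chaining or data-dependent cover is needed.

Second, the regret is the mean of a single function that is centered under the fitted model. One change of measure bounds this mean. There is no need to split the regret or to estimate the distance between stationary distributions.

Sections 2 and 3 describe the model and the estimator. Section 4 proves the log-loss guarantee, Section 5 proves the regret bound, and Section 6 concludes.

**Notational conventions:** Vectors and matrices are bold, a prime denotes transposition, and $\mathbf e$ is the all-ones vector. Logarithms are natural. The norm $\|\mathbf Q\|_\infty$ is the largest $\ell_1$ norm of a row of $\mathbf Q$. The span of a vector is $\operatorname{sp}(\mathbf v)=\max_i v_i-\min_i v_i$.

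## 2. Problem Formulation

The setting is that of [15]. The state set $\mathcal S$ and the action set $\mathcal A$ are finite, and $\mathcal N_s$ is the set of possible successors of $s$. The reward is $R(s,a)$, and $R_{\max}=\max_{s,a}|R(s,a)|$. Fixed features $\boldsymbol\phi(s,a)\in[0,1]^n$ and $\boldsymbol\psi(s,a,q)\in[0,1]^N$ define

$$
\mu_{\boldsymbol\theta}(a|s)=\frac{e^{\boldsymbol\theta'\boldsymbol\phi(s,a)}}{\sum_{b\in\mathcal A}e^{\boldsymbol\theta'\boldsymbol\phi(s,b)}},
\qquad
P_{\boldsymbol\xi}(q|s,a)=\frac{e^{\boldsymbol\xi'\boldsymbol\psi(s,a,q)}}{\sum_{y\in\mathcal N_s}e^{\boldsymbol\xi'\boldsymbol\psi(s,a,y)}}
\quad(q\in\mathcal N_s).
\tag{1}
$$

The states form a Markov chain whose transition matrix $\mathbf M_{\boldsymbol\xi,\boldsymbol\theta}$ has entries $\sum_a\mu_{\boldsymbol\theta}(a|s)P_{\boldsymbol\xi}(q|s,a)$. As in [15], this chain is taken to have a unique stationary distribution $\boldsymbol\pi_{\boldsymbol\xi,\boldsymbol\theta}$. The average reward is

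$$
\bar R(\boldsymbol\xi,\boldsymbol\theta)=\sum_{s,a}\pi_{\boldsymbol\xi,\boldsymbol\theta}(s)\,\mu_{\boldsymbol\theta}(a|s)\,R(s,a).
$$

## 3. Estimating the Policy and Transition Probabilities

The true parameters $\boldsymbol\theta^*$ and $\boldsymbol\xi^*$ have $r$ and $l$ nonzero entries, respectively, each of magnitude at most $K$. Write $\boldsymbol\pi^*=\boldsymbol\pi_{\boldsymbol\xi^*,\boldsymbol\theta^*}$. The data are $m$ i.i.d. triples with law

$$
\mathcal D(s,a,q)=\pi^*(s)\,\mu_{\boldsymbol\theta^*}(a|s)\,P_{\boldsymbol\xi^*}(q|s,a).
$$

Both models in (1) have the form

$$
p_{\mathbf w}(y|x)=\frac{e^{\mathbf w'\mathbf f(x,y)}}{\sum_{b\in\mathcal Y_x}e^{\mathbf w'\mathbf f(x,b)}},
\qquad y\in\mathcal Y_x,\quad \mathbf f(x,y)\in[0,1]^d.
\tag{2}
$$

For the policy, $(x,y)=(s,a)$ and $d=n$. For the transitions, $(x,y)=((s,a),q)$ and $d=N$. We treat the two together and write $\mathbf w^*$ for the true parameter.

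It is convenient to shift the log loss by a term that does not involve $\mathbf w$. Let

$$
\ell_{\mathbf w}(x,y)=-\log\bigl(|\mathcal Y_x|\,p_{\mathbf w}(y|x)\bigr)
=\log\Bigl(\frac1{|\mathcal Y_x|}\sum_{b\in\mathcal Y_x}e^{\mathbf w'\mathbf u_b}\Bigr),
\tag{3}
$$

where $\mathbf u_b=\mathbf f(x,b)-\mathbf f(x,y)\in[-1,1]^d$. The shift affects neither minimizers nor differences of losses, and (3) shows that $|\ell_{\mathbf w}|\le\|\mathbf w\|_1$. Let $L(\mathbf w)$ be the mean of $\ell_{\mathbf w}$ under $\mathcal D$.

> **Algorithm 1** ([15]). Fix $C>\max(r,l)K$ and $\gamma\in(0,1)$.
>
> *Initialization:* Split the data at random into $\mathcal X_1$ and $\mathcal X_2$, of sizes $\gamma m$ and $(1-\gamma)m$. Let $L_j(\mathbf w)$ be the average of $\ell_{\mathbf w}$ over $\mathcal X_j$.
>
> *Training:* For $B=0,1,\dots,C$, let $\mathbf w_B$ minimize $L_1$ subject to $\|\mathbf w\|_1\le B$.
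>
> *Validation:* Return a candidate $\hat{\mathbf w}$ that minimizes $L_2$ among the $\mathbf w_B$.

The two models yield estimates $\hat{\boldsymbol\theta}$ and $\hat{\boldsymbol\xi}$. We use only that no radius exceeds $C$ and that some radius is at least $\|\mathbf w^*\|_1$. The two runs may therefore use different values of $C$, in which case $C$ below denotes the larger.

## 4. Log-Loss Generalization Guarantees

We first state Hoeffding's bounds in the form we need.

**Lemma 4.1** (Hoeffding [6]). *Let $U$ be the average of $k\ge1$ i.i.d. random variables with values in an interval of length $2c>0$. For all $\lambda\in\mathbb R$ and $t>0$,*

$$
\mathbb E\,e^{\lambda(U-\mathbb EU)}\le e^{\lambda^2c^2/(2k)},
\qquad
\mathbb P\bigl(|U-\mathbb EU|>t\bigr)\le2e^{-kt^2/(2c^2)}.
$$

Let $\mathcal W=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|_1\le C\}$. This ball has $2d$ vertices, namely $\pm C$ times the coordinate vectors. Let $\mathcal G_k\subset\mathcal W$ be the set of averages of $k$ vertices, with repetition allowed. Then $|\mathcal G_k|\le(2d)^k$.

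**Lemma 4.2.** *For each $\mathbf w\in\mathcal W$ there is a random vector $\mathbf v\in\mathcal G_k$ such that, for all $(x,y)$,*

$$
0\le\mathbb E\,\ell_{\mathbf v}(x,y)-\ell_{\mathbf w}(x,y)\le\frac{C^2}{2k}.
$$

**Proof.** Since $\mathbf w$ is a convex combination of the vertices, it is the mean of a random vertex. Let $\mathbf v$ be the average of $k$ independent copies of that vertex. By (2) and (3),

$$
\ell_{\mathbf v}(x,y)-\ell_{\mathbf w}(x,y)=\log\sum_b p_{\mathbf w}(b|x)\,e^{U_b},
\qquad U_b=(\mathbf v-\mathbf w)'\mathbf u_b .
$$

Each $U_b$ is the centered average of $k$ i.i.d. variables in $[-C,C]$. Jensen's inequality, applied once on each side, and Lemma 4.1 give

$$
0=\mathbb E\sum_b p_{\mathbf w}(b|x)U_b
\le\mathbb E\log\sum_b p_{\mathbf w}(b|x)e^{U_b}
\le\log\sum_b p_{\mathbf w}(b|x)\,\mathbb Ee^{U_b}
\le\frac{C^2}{2k}.\qquad\square
$$

**Theorem 4.3.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Suppose that $\mathcal X_1$ and $\mathcal X_2$ each contain at least*

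$$
m_0(d,\varepsilon,\delta)=\frac{128C^2}{\varepsilon^2}\left(\Bigl\lceil\frac{4C^2}{\varepsilon}\Bigr\rceil\log(2d)+\log\frac4\delta\right)
$$

*samples. Then $L(\hat{\mathbf w})-L(\mathbf w^*)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Put $k=\lceil4C^2/\varepsilon\rceil$. The losses on $\mathcal G_k$ lie in $[-C,C]$. By Lemma 4.1 and a union bound, the event

$$
|L(\mathbf v)-L_j(\mathbf v)|\le\varepsilon/8\qquad\text{for all }\mathbf v\in\mathcal G_k\text{ and }j=1,2
$$

fails with probability at most $4(2d)^k e^{-m_0\varepsilon^2/(128C^2)}=\delta$. Fix data for which it holds.

Given $\mathbf w\in\mathcal W$, take $\mathbf v$ from Lemma 4.2, and let $\mathbb E$ average over $\mathbf v$ only. That lemma holds at every $(x,y)$, so both $\mathbb EL(\mathbf v)-L(\mathbf w)$ and $\mathbb EL_j(\mathbf v)-L_j(\mathbf w)$ lie in $[0,\varepsilon/8]$. Hence

$$
|L(\mathbf w)-L_j(\mathbf w)|\le\mathbb E|L(\mathbf v)-L_j(\mathbf v)|+\frac\varepsilon8\le\frac\varepsilon4
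\qquad(\mathbf w\in\mathcal W,\ j=1,2).
\tag{4}
$$

Choose a radius $B\ge\|\mathbf w^*\|_1$ used by the algorithm. Validation gives $L_2(\hat{\mathbf w})\le L_2(\mathbf w_B)$, and training gives $L_1(\mathbf w_B)\le L_1(\mathbf w^*)$. Combining each with (4),

$$
L(\hat{\mathbf w})\le L(\mathbf w_B)+\frac\varepsilon2\le L(\mathbf w^*)+\varepsilon.\qquad\square
$$

## 5. Bounds on Regret

The regret is $\mathrm{Reg}=\bar R(\boldsymbol\xi^*,\boldsymbol\theta^*)-\bar R(\hat{\boldsymbol\xi},\hat{\boldsymbol\theta})$. Its bound involves a condition number of the fitted chain. In this section, $\mathbf M=\mathbf M_{\hat{\boldsymbol\xi},\hat{\boldsymbol\theta}}$, $\boldsymbol\pi=\boldsymbol\pi_{\hat{\boldsymbol\xi},\hat{\boldsymbol\theta}}$ and $\mathbf A=\mathbf I-\mathbf M$.

**Definition 1.** The *fundamental matrix* is $\mathbf Z=(\mathbf A+\mathbf e\boldsymbol\pi')^{-1}$. The *group inverse* $\mathbf A^\#$ is the unique matrix $\mathbf X$ with $\mathbf{AXA}=\mathbf A$, $\mathbf{XAX}=\mathbf X$ and $\mathbf{AX}=\mathbf{XA}$.

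Both exist when the stationary distribution is unique (see [10]). Since $\mathbf{Ae}=\mathbf 0$ and $\boldsymbol\pi'\mathbf A=\mathbf 0'$, we have $\mathbf{Ze}=\mathbf e$ and $\boldsymbol\pi'\mathbf Z=\boldsymbol\pi'$. Therefore

$$
\mathbf{AZ}=\mathbf{ZA}=\mathbf I-\mathbf e\boldsymbol\pi',
\qquad
\mathbf A^\#=\mathbf Z-\mathbf e\boldsymbol\pi',
\tag{5}
$$

where the second formula follows from the first by substitution in Definition 1.

**Definition 2.** A matrix $\mathbf Q$ with equal row sums has *ergodic coefficient* $\tau(\mathbf Q)=\frac12\max_{i,j}\sum_s|Q_{is}-Q_{js}|$.

By (5), $\tau(\mathbf Z)=\tau(\mathbf A^\#)$. As in [15], $\kappa$ denotes any one of

$$
\|\mathbf Z\|_\infty,\qquad
\|\mathbf A^\#\|_\infty,\qquad
\frac1{1-\tau(\mathbf M)},\qquad
\tau(\mathbf Z)=\tau(\mathbf A^\#).
\tag{6}
$$

The third choice is available when $\tau(\mathbf M)<1$.

**Lemma 5.1.** *Let $\rho(s)=\sum_a\mu_{\hat{\boldsymbol\theta}}(a|s)R(s,a)$ and $\mathbf h=\mathbf Z\boldsymbol\rho$. Then*

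$$
\mathbf h=\boldsymbol\rho+\mathbf{Mh}-\bar R(\hat{\boldsymbol\xi},\hat{\boldsymbol\theta})\,\mathbf e,
\tag{7}
$$

*and $\operatorname{sp}(\mathbf h)\le2\kappa R_{\max}$ for each $\kappa$ in (6).*

**Proof.** Applying the first identity in (5) to $\boldsymbol\rho$ gives the Poisson equation (7).

If $\mathbf Q$ has equal row sums, then $\operatorname{sp}(\mathbf{Qv})\le\tau(\mathbf Q)\operatorname{sp}(\mathbf v)$. Indeed, adding a constant to $\mathbf v$ changes neither side. We may thus assume $\|\mathbf v\|_\infty=\operatorname{sp}(\mathbf v)/2$, and the claim is then the triangle inequality.

Since $\operatorname{sp}(\boldsymbol\rho)\le2R_{\max}$, the formula $\mathbf h=\mathbf Z\boldsymbol\rho$ and equation (7) give, respectively,

$$
\operatorname{sp}(\mathbf h)\le2\tau(\mathbf Z)R_{\max},
\qquad
\operatorname{sp}(\mathbf h)\le2R_{\max}+\tau(\mathbf M)\operatorname{sp}(\mathbf h).
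$$

These settle the last two choices in (6). The first two follow from $\tau(\mathbf Q)\le\|\mathbf Q\|_\infty$, applied to $\mathbf Z$ and $\mathbf A^\#$. $\square$

We can now prove the main theorem.

**Theorem 5.2.** *Let $\varepsilon>0$ and $\delta\in(0,1)$, and suppose that*

$$
m\ge\frac{512\,C^2}{\min(\gamma,1-\gamma)\,\varepsilon^2}
\left(\Bigl\lceil\frac{8C^2}{\varepsilon}\Bigr\rceil\log\bigl(2\max(N,n)\bigr)+\log\frac8\delta\right).
\tag{8}
$$

*With probability at least $1-\delta$, the estimates of Algorithm 1 satisfy, for every $\kappa$ in (6),*

$$
|\mathrm{Reg}|\le\sqrt{2\varepsilon}\,R_{\max}(1+\kappa)\le2\sqrt{\varepsilon\ln2}\;R_{\max}(1+2\kappa).
\tag{9}
$$

**Proof.** Write

$$
p^*(a,q|s)=\mu_{\boldsymbol\theta^*}(a|s)P_{\boldsymbol\xi^*}(q|s,a),
\qquad
\hat p(a,q|s)=\mu_{\hat{\boldsymbol\theta}}(a|s)P_{\hat{\boldsymbol\xi}}(q|s,a).
$$

Both are positive exactly on $\mathcal A\times\mathcal N_s$. Below, $\mathbb E_{\mathcal D}$ averages over a fresh triple $(s,a,q)\sim\mathcal D$, with the estimates held fixed.

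The quantity $\mathbb E_{\mathcal D}\log(p^*/\hat p)$ is the sum of the excess log losses of the two models. By (8), Theorem 4.3 applies to each model with $\varepsilon/2$ and $\delta/2$. So, with probability at least $1-\delta$,

$$
\mathbb E_{\mathcal D}\log(p^*/\hat p)\le\varepsilon.
\tag{10}
$$

Assume (10), and put $c=(1+\kappa)R_{\max}$. We may suppose that $c>0$, since otherwise $R\equiv0$. With $\mathbf h$ from Lemma 5.1, define

$$
g(s,a,q)=R(s,a)+h(q)-h(s)-\bar R(\hat{\boldsymbol\xi},\hat{\boldsymbol\theta}).
$$

Under $\mathcal D$, both $s$ and $q$ have law $\boldsymbol\pi^*$, so $\mathbb E_{\mathcal D}\,g=\mathrm{Reg}$. For fixed $s$, equation (7) says that $g$ has mean zero under $\hat p(\cdot,\cdot|s)$. Moreover, its values lie in an interval of length $2R_{\max}+\operatorname{sp}(\mathbf h)\le2c$.

For every real $\lambda$, we apply in turn (10), Jensen's inequality, and Lemma 4.1 with $k=1$:

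$$
\lambda\,\mathrm{Reg}-\varepsilon
\le\mathbb E_{\mathcal D}\log\frac{\hat p\,e^{\lambda g}}{p^*}
\le\log\sum_s\pi^*(s)\sum_{a,q}\hat p(a,q|s)\,e^{\lambda g(s,a,q)}
\le\frac{\lambda^2c^2}{2}.
$$

Taking $\lambda=\mathrm{Reg}/c^2$ gives $\mathrm{Reg}^2\le2c^2\varepsilon$, which is the first inequality in (9). The second holds because $2<4\ln2$. $\square$

Theorem 5.2 contains [15, Theorem 5.3]. The right side of (9) is the bound stated there, with the same four choices of $\kappa$. (Its radicand is printed as $\ln2\varepsilon$ and means $(\ln2)\varepsilon$, as equation (10) of [15] shows.) That theorem treats $\gamma$ as a constant and allows a sample size of

$$
\log\max(N,n)\cdot\mathrm{poly}\bigl(r,l,K,C,M,H,\log(1/\delta),1/\varepsilon\bigr),
$$

where $M=\max_s|\mathcal N_s|$ and $H$ is the largest number of actions at a state. Condition (8) has this form whenever the logarithm is nonzero, and it involves neither $M$ nor $H$.

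## 6. Conclusion

The theorem of [15] follows from a union bound over averages of vertices of the $\ell_1$ ball and one change of measure. Hoeffding's bound controls the approximation error, the sampling error and the regret. For $\varepsilon\le C^2$ and fixed $\gamma$, the resulting sample size is

$$
O\bigl(C^4\varepsilon^{-3}\log(2\max(N,n))+C^2\varepsilon^{-2}\log(1/\delta)\bigr).
$$

We do not claim that these powers of $C$ and $1/\varepsilon$ are optimal.
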